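\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}

\title{A Short Proof That Quality-Diversity Algorithms Help Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quality-Diversity (QD) algorithms keep a good solution for each of many behaviors, and this often pays off even when only the best solution is wanted. Qian, Xue and Wang proved such an advantage for size-constrained monotone approximately submodular maximization and for set cover: MAP-Elites matches the greedy approximation ratio in expected polynomial time, whereas $(\mu+1)$-EA can need exponential expected time. In this paper, we give a shorter, self-contained proof of this separation, with the same algorithms, instances and approximation ratios. Both upper bounds come from one potential function, so the run is not split into phases. Both lower bounds come from a set that contains a constant fraction of the search space and that the population can leave only by flipping linearly many bits at once. No analysis of local optima, or of their spread through the population, is needed.
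\end{abstract}

\section{Introduction}

A conventional Evolutionary Algorithm (EA) lets all of its solutions compete with one another. Quality-Diversity (QD) algorithms limit competition to solutions that behave alike. The best known of them, MAP-Elites~\cite{mouret}, sorts solutions into cells by their behavior and retains one solution per cell. In experiments, it often reaches better objective values than methods that pursue the objective alone.

The rigorous explanations of this effect grew out of the theory of the multi-objective algorithm GSEMO. Friedrich et al.~\cite{fhhnw} showed that GSEMO can imitate the greedy algorithm for set cover. Friedrich and Neumann~\cite{fn} and Qian et al.~\cite{qytyz} did the same for submodular and approximately submodular maximization. Bossek and Sudholt~\cite{bs} transferred the submodular result to MAP-Elites. Qian, Xue and Wang~\cite{qxw} then proved, for approximately submodular maximization and for set cover, that MAP-Elites is efficient while $(\mu+1)$-EA with the same memory is not; see also the survey~\cite{survey}.

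Their proof, the simplest that we are aware of, consists of four arguments. Each upper bound has a phase that reaches the empty set and a phase that follows the greedy algorithm. Together they use four progress measures, an imported greedy lemma and the multiplicative drift theorem. Each lower bound identifies a local optimum, estimates the probability that it appears initially among worse solutions, estimates the probability that its copies take over the population, and weighs these against the time to escape.

In this paper, we derive all four results from two elementary lemmas. For MAP-Elites (\textbf{Theorems~\ref{thm-sub} and~\ref{thm-sc}}), we define one potential that the single-bit flips of any non-target solution lower by at least $1$ in total. The running time then follows from a telescoping sum. For $(\mu+1)$-EA (\textbf{Theorems~\ref{thm-mc} and~\ref{thm-star}}), we replace the local optimum by a trap that contains at least a quarter of all solutions. The whole population starts inside it with probability at least $4^{-\mu}$, so the takeover analysis disappears.

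Several ingredients are classical. The greedy invariants are those of~\cite{nwf,dk,chvatal}, in the form used in~\cite{fhhnw,fn,qxw}. General frameworks for tracking such invariants were given by Yu et al.~\cite{yyz} and Zhang et al.~\cite{zhang}. The telescoping sum is the additive drift argument of He and Yao~\cite{hy}, which Do and Neumann~\cite{dn} applied to the greedy phase of GSEMO. Taking a logarithm to make multiplicative progress additive is the idea behind~\cite{djw}, and the failure of strict selection on plateaus was studied by Jansen and Wegener~\cite{jw}. Our contribution is the single potential for the entire run and the choice of the two traps.

Section~\ref{sec-pre} fixes the algorithms. Sections~\ref{sec-sub} and~\ref{sec-sc} treat the two problems, and Section~\ref{sec-con} discusses the scope of the arguments.

\section{Preliminaries}\label{sec-pre}

We use the setting of~\cite{qxw}. A solution is a string $\x\in\{0,1\}^n$, $n\ge2$, identified with a subset of $\{1,\ldots,n\}$. Its size is $|\x|$, and its \emph{neighbor} $\x^i$ is obtained by flipping bit $i$. Mutation flips every bit independently with probability $1/n$. ``Better'' refers to larger fitness in maximization and smaller fitness in minimization.

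\subsection{MAP-Elites Algorithm}

A behavior descriptor $b:\{0,1\}^n\to\{0,\ldots,C-1\}$ assigns each solution to one of $C$ cells. The archive holds at most one solution per cell and starts empty. MAP-Elites first samples $I$ solutions independently and uniformly. In every later iteration, it mutates a uniformly chosen member of the archive. Each sampled or mutated solution becomes the occupant of its cell if that cell is vacant or holds a strictly worse solution.

\subsection{$(\mu+1)$-EA}

The population starts with $\mu$ independent uniform solutions. In every iteration, a uniformly chosen member is mutated. The offspring is compared with a worst member, chosen at random in case of ties, and takes its place if it is strictly better.

\subsection{Algorithm Settings and Performance Measurement}

The algorithms are compared with $I=\mu=C$. The running time is the number of fitness evaluations, including the initial ones, until a solution of the required quality appears. The approximation ratio of a solution is its fitness divided by the optimal value $\OPT$.

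\section{Monotone Approximately Submodular Maximization with a Size Constraint}\label{sec-sub}

Let $f$ be a set function on $\{1,\ldots,n\}$ with $f(\emptyset)=0$ that is monotone, i.e., $f(X)\le f(Y)$ for $X\subseteq Y$. We write the usual definition of the submodularity ratio with its denominator cleared.

\begin{definition}[Submodularity Ratio~\cite{dk}]\label{def-ratio}
For a set $X$ and $l\ge1$, $\gamma_{X,l}$ is the largest $\gamma\in[0,1]$ such that
\[
\sum_{i\in S}\big(f(L\cup\{i\})-f(L)\big)\ \ge\ \gamma\,\big(f(L\cup S)-f(L)\big)
\]
whenever $L\subseteq X$, $|S|\le l$ and $S\cap L=\emptyset$.
\end{definition}

\begin{definition}[Maximization with a Size Constraint]
Given $f$ and an integer $1\le k\le n$, maximize $f(\x)$ subject to $|\x|\le k$.
\end{definition}

As in~\cite{qxw}, the fitness of $\x$ is $f(\x)$ if $|\x|\le k$ and $-1$ otherwise. In this section, the symbol $f$ always denotes the unpenalized function.

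\subsection{Analysis of MAP-Elites}

The descriptor is $b(\x)=|\x|$, so $C=n+1$. Theorem~\ref{thm-sub} shows that MAP-Elites attains the guarantee of the greedy algorithm.

\begin{theorem}\label{thm-sub}
Let $\gamma_{\min}=\min_{|X|=k-1}\gamma_{X,k}$. MAP-Elites with $I=n+1$ finds a solution $\x$ with $|\x|=k$ and $f(\x)\ge(1-e^{-\gamma_{\min}})\cdot\OPT$ in expected running time at most
\[
n+1+en(n+1)(k+1+\ln n)=O(n^2(\log n+k)).
\]
\end{theorem}

All probabilistic reasoning about MAP-Elites is in Lemma~\ref{lem-up}, which will also serve for set cover. The set $G$ stands for the solutions that meet the greedy guarantee for their cell. For positive weights $w_1,\ldots,w_n$, let $w(\x)=\sum_i w_ix_i$, and let $w_{\min}$ and $w_{\max}$ be the smallest and the largest weight.

\begin{lemma}\label{lem-up}
Let $K$ be an integer and let $G\subseteq\{\x\mid b(\x)\le K\}$ contain the empty solution $\bm0$. Suppose that
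\begin{enumerate}
\item[(a)] if $b(\y)=b(\x)$ and $\y$ is at least as good as $\x$, then $w(\y)\le w(\x)$, and $\x\in G$ implies $\y\in G$;
\item[(b)] every $\x\in G$ with $b(\x)<K$ has a neighbor $\y\in G$ with $b(\y)>b(\x)$.
\end{enumerate}
Then, from any non-empty archive, the number $T$ of iterations until the archive contains some $\x\in G$ with $b(\x)=K$ satisfies $E(T)\le enC\,(K+1+\ln(nw_{\max}/w_{\min}))$.
\end{lemma}

\begin{proof}
Define the potential
\[
h(\x)=\begin{cases}K-b(\x)&\text{if }\x\in G,\\ K+1+\ln(w(\x)/w_{\min})&\text{if }\x\notin G.\end{cases}
\]
It lies in $[0,K]$ on $G$, and is at least $K+1$ elsewhere because $\bm0\in G$. Its zeros are exactly the desired solutions. Whenever $h(\x)>0$,
\begin{equation}\label{eq-drop}
\sum_{i=1}^n\max\{h(\x)-h(\x^i),0\}\ \ge\ 1.
\end{equation}
For $\x\in G$, this follows from (b). For $\x\notin G$, deleting $i\in\x$ lowers $h$ by at least $1$ if $\x^i\in G$, and by $-\ln(1-w_i/w(\x))$ otherwise. Both amounts are at least $w_i/w(\x)$, and these fractions sum to $1$.

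Let $h_t$ be the least potential in the archive after $t$ iterations. By (a), the winner of a contest for a cell has no larger potential than the loser. Hence $h_{t+1}=\min\{h_t,h(\x')\}$, where $\x'$ is the offspring. Fix an archive member of potential $h_t$. Each of its neighbors is the offspring with probability at least $\frac1C\cdot\frac1n(1-\frac1n)^{n-1}\ge\frac1{enC}$, so Eq.~\eqref{eq-drop} gives
\[
E(h_t)-E(h_{t+1})\ \ge\ \frac{P(h_t>0)}{enC}=\frac{P(T>t)}{enC}.
\]
Summing over $t\ge0$ yields $E(T)\le enC\,h_0$, and $h_0\le K+1+\ln(nw_{\max}/w_{\min})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-sub}]
Write $\gamma=\gamma_{\min}$. We apply Lemma~\ref{lem-up} with unit weights, $K=k$ and
\[
G=\big\{\x \;\big|\; |\x|\le k,\ \ \OPT-f(\x)\le(1-\gamma/k)^{|\x|}\cdot\OPT\big\}.
\]
Clearly $\bm0\in G$, and (a) holds because solutions in one cell have the same size. For (b), let $\x\in G$ with $|\x|<k$, and let $\x^*$ be optimal. Choose $j\notin\x$ with the largest gain $\Delta=f(\x^j)-f(\x)\ge0$. Since $\x$ lies in a set of size $k-1$ and $|\x^*\setminus\x|\le k$, Definition~\ref{def-ratio} and monotonicity give
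\[
k\Delta\ \ge\sum_{i\in\x^*\setminus\x}\big(f(\x^i)-f(\x)\big)\ \ge\ \gamma\big(f(\x\cup\x^*)-f(\x)\big)\ \ge\ \gamma\big(\OPT-f(\x)\big).
\]
Thus $\OPT-f(\x^j)\le(1-\gamma/k)(\OPT-f(\x))$, and $\x^j\in G$. Finally, the members of $G$ of size $k$ have the claimed value because $(1-\gamma/k)^k\le e^{-\gamma}$.
\end{proof}

A submodular function has $\gamma_{\min}=1$, which recovers the guarantee of Bossek and Sudholt~\cite{bs}.

\begin{corollary}
For monotone submodular $f$, MAP-Elites with $I=n+1$ reaches the approximation ratio $1-1/e$ in expected running time $O(n^2(\log n+k))$.
\end{corollary}

\subsection{Analysis of $(\mu+1)$-EA}

The hard instance of~\cite{qxw}, which goes back to~\cite{fhhnw,fn}, is a maximum coverage problem. Its objective is therefore monotone and submodular.

\begin{example}\label{ex-mc}
Fix $0<\delta<1/2$, and let $k=(1+\delta)n/3$ be an integer. The items are the vertices of the complete bipartite graph with parts of sizes $k$ and $n-k$. The value $f(\x)$ is the number of edges with an endpoint in $\x$, and the budget is $k$.
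\end{example}

Theorem~\ref{thm-mc} shows that even feasibility takes exponential expected time on this instance.

\begin{theorem}\label{thm-mc}
On Example~\ref{ex-mc}, $(\mu+1)$-EA with $\mu=n+1$ needs expected running time at least
\[
2^{-(n+1)}\,\lceil(1-2\delta)n/6\rceil!=n^{\Omega(n)}
\]
to find a feasible solution, and hence to reach an approximation ratio larger than $(1+\delta)/(2-\delta)$.
\end{theorem}

Here and in Theorem~\ref{thm-star}, the asymptotic form follows from $d!\ge(d/e)^d$. Both theorems are consequences of Lemma~\ref{lem-low}, where $A$ is the trap and $B$ is the target.

\begin{lemma}\label{lem-low}
Let $A,B\subseteq\{0,1\}^n$ be at Hamming distance at least $d$, a positive integer. Suppose that every solution strictly better than some member of $A$ lies in $A\cup B$. Then $(\mu+1)$-EA needs expected running time at least $(|A|/2^n)^\mu\,d!$ to find a member of $B$.
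\end{lemma}

\begin{proof}
With probability $(|A|/2^n)^\mu$, the initial population lies in $A$. It then stays in $A$ until a member of $B$ is generated, because an accepted offspring is strictly better than some current member. Generating a member of $B$ from a parent in $A$ takes at least $d$ flips, which has probability at most $\binom nd n^{-d}\le1/d!$. The conditional expected waiting time is thus at least $d!$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-mc}]
Apply Lemma~\ref{lem-low} to $A=\{\x\mid|\x|\ge n/2\}$ and $B=\{\x\mid|\x|\le k\}$. By symmetry, $|A|/2^n\ge1/2$. The members of $A$ have fitness $-1$, so anything strictly better lies in $B$. The distance between the two sets is at least $n/2-k=(1-2\delta)n/6$.
\end{proof}

\section{Set Cover}\label{sec-sc}

The same two lemmas settle the second problem.

\begin{definition}[Set Cover]
Given sets $S_1,\ldots,S_n$ with positive weights $w_1,\ldots,w_n$, whose union $U$ has $m\ge1$ elements, minimize $w(\x)$ subject to $\bigcup_{i\in\x}S_i=U$.
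\end{definition}

Let $c(\x)=|\bigcup_{i\in\x}S_i|$. As in~\cite{qxw}, the fitness to be minimized is $f(\x)=w(\x)+\lambda(m-c(\x))$, where $\lambda>nw_{\max}$.

\subsection{Analysis of MAP-Elites}

The descriptor is $b(\x)=c(\x)$, so $C=m+1$. To prove Theorem~\ref{thm-sc}, it suffices to check one greedy step.

\begin{theorem}\label{thm-sc}
MAP-Elites with $I=m+1$ finds a solution $\x$ with $c(\x)=m$ and $f(\x)\le(\ln m+1)\cdot\OPT$ in expected running time at most
\[
m+1+en(m+1)\Big(m+1+\ln\frac{nw_{\max}}{w_{\min}}\Big)=O\Big(mn\Big(m+\log n+\log\frac{w_{\max}}{w_{\min}}\Big)\Big).
\]
\end{theorem}

\begin{proof}
Let $H_j=\sum_{i=1}^j1/i$, with $H_0=0$. We apply Lemma~\ref{lem-up} with the given weights, $K=m$ and
\[
G=\big\{\x\;\big|\;w(\x)\le(H_m-H_{m-c(\x)})\cdot\OPT\big\}.
\]
Clearly $\bm0\in G$, and (a) holds because $f-w$ is constant on each cell. For (b), let $\x\in G$ leave $u\ge1$ elements uncovered, of which $a_i$ lie in $S_i$. Over an optimal cover, the $w_i$ sum to $\OPT$ and the $a_i$ sum to at least $u$. Hence some $i$ satisfies
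\[
0<w_i\le\frac{a_i}{u}\cdot\OPT\le(H_u-H_{u-a_i})\cdot\OPT.
\]
In particular $a_i\ge1$, so adding $S_i$ to $\x$ increases $c$, and the displayed bound shows that the result is in $G$. Finally, a member of $G$ with $c(\x)=m$ has $f(\x)=w(\x)\le H_m\cdot\OPT\le(\ln m+1)\cdot\OPT$.
\end{proof}

\subsection{Analysis of $(\mu+1)$-EA}

The hard instance of~\cite{qxw} is vertex cover on a star with an expensive center.

\begin{example}\label{ex-star}
Let $U=\{2,\ldots,n\}$. The set $S_1=U$ has weight $2^n$, and $S_i=\{i\}$ has weight $1$ for $2\le i\le n$. Thus $m=n-1$ and $\log_2(w_{\max}/w_{\min})=n$.
\end{example}

The trap for Theorem~\ref{thm-star} consists of the solutions that contain the center and at most half of the leaves.

\begin{theorem}\label{thm-star}
On Example~\ref{ex-star}, $(\mu+1)$-EA with $\mu=m+1$ needs expected running time at least
\[
4^{-n}\,\lceil(n+1)/2\rceil!=n^{\Omega(n)}
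\]
to reach an approximation ratio smaller than $2^{m+1}/m$. This is at least exponential in $m$, $n$ and $\log(w_{\max}/w_{\min})$.
\end{theorem}

\begin{proof}
The solution $\x^*=01^{n-1}$ has fitness $m$. A solution with $x_1=1$ has fitness $2^n+|\x|-1$. Every other solution misses an element and has the still larger fitness $f(\x)\ge\lambda>n2^n$. So $\OPT=m$, and only $\x^*$ has a ratio below $2^n/m=2^{m+1}/m$.

Apply Lemma~\ref{lem-low} with $\mu=n$ to $A=\{\x\mid x_1=1,\ |\x|-1\le(n-1)/2\}$ and $B=\{\x^*\}$. By symmetry, $|A|/2^n\ge1/4$. The union $A\cup B$ equals $\{\x\mid f(\x)\le2^n+(n-1)/2\}$, so it is closed under improvement. Each member of $A$ differs from $\x^*$ in the first bit and in at least $(n-1)/2$ others.
\end{proof}

\section{Conclusion and Discussion}\label{sec-con}

Theorems~\ref{thm-sub}--\ref{thm-star} imply the four identically numbered theorems of Qian, Xue and Wang~\cite{qxw}. The two lemmas also locate the difference between the algorithms. Competition within cells never increases the least value of $h$, although MAP-Elites knows neither $h$ nor $\OPT$. Global competition, by contrast, rejects every short step out of the trap.

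It is remarked in~\cite{qxw} that the results persist if equally good offspring are accepted. Our proofs of Theorems~\ref{thm-sub}, \ref{thm-sc} and~\ref{thm-star} cover this variant, since condition (a) allows ties and the last set $A\cup B$ is closed under ties. For Example~\ref{ex-mc}, the folklore argument for needle-in-a-haystack functions gives an exponential bound under either rule. Until it first evaluates a feasible solution, the algorithm runs as it would on the constant function $-1$. On that function, the population positions chosen for mutation and replacement are independent of the stored strings. Mutation preserves the uniform distribution, so every evaluated string is uniform. By Hoeffding's inequality, a uniform string has $|\x|\le n/2-s$ with probability at most $e^{-2s^2/n}$ for $s\ge0$. A union bound now shows that the first $t$ evaluations include a feasible solution with probability at most $t\,e^{-(1-2\delta)^2n/18}$. The running time is therefore $e^{\Omega(n)}$ with probability $1-e^{-\Omega(n)}$, for every $\mu$.

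The longer lower-bound proofs in~\cite{qxw} do carry information beyond the stated theorems. On Example~\ref{ex-star}, their calculation yields $n^{n-o(n)}$, where ours yields $n^{n/2-o(n)}$. On Example~\ref{ex-mc}, they exhibit an obstacle inside the feasible region, whereas we use the constant penalty $-1$ in their problem formulation. In return, our proof of Theorem~\ref{thm-mc} never looks at the graph, and applies to every objective with $k\le(1/2-\varepsilon)n$ for a constant $\varepsilon>0$. It would be interesting to find an equally short separation for a penalty that guides the search towards feasibility.

\begin{thebibliography}{99}
\small

\bibitem{bs} J.~Bossek and D.~Sudholt. Runtime analysis of quality diversity algorithms. In \emph{GECCO}, 2023. arXiv:2305.18966.

\bibitem{chvatal} V.~Chv\'atal. A greedy heuristic for the set-covering problem. \emph{Mathematics of Operations Research}, 4(3), 1979.

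\bibitem{dk} A.~Das and D.~Kempe. Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection. In \emph{ICML}, 2011.

\bibitem{dn} A.~V. Do and F.~Neumann. Maximizing submodular or monotone functions under partition matroid constraints by multi-objective evolutionary algorithms. In \emph{PPSN}, 2020. arXiv:2006.12773.

\bibitem{djw} B.~Doerr, D.~Johannsen, and C.~Winzen. Multiplicative drift analysis. \emph{Algorithmica}, 64(4), 2012.

\bibitem{fhhnw} T.~Friedrich, J.~He, N.~Hebbinghaus, F.~Neumann, and C.~Witt. Approximating covering problems by randomized search heuristics using multi-objective models. \emph{Evolutionary Computation}, 18(4), 2010.

\bibitem{fn} T.~Friedrich and F.~Neumann. Maximizing submodular functions under matroid constraints by evolutionary algorithms. \emph{Evolutionary Computation}, 23(4), 2015.

\bibitem{hy} J.~He and X.~Yao. Drift analysis and average time complexity of evolutionary algorithms. \emph{Artificial Intelligence}, 127(1), 2001.

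\bibitem{jw} T.~Jansen and I.~Wegener. Evolutionary algorithms: How to cope with plateaus of constant fitness and when to reject strings of the same fitness. \emph{IEEE Transactions on Evolutionary Computation}, 5(6), 2001.

\bibitem{mouret} J.-B. Mouret and J.~Clune. Illuminating search spaces by mapping elites. arXiv:1504.04909, 2015.

\bibitem{nwf} G.~L. Nemhauser, L.~A. Wolsey, and M.~L. Fisher. An analysis of approximations for maximizing submodular set functions~I. \emph{Mathematical Programming}, 14, 1978.

\bibitem{survey} C.~Qian. Theory of evolutionary computation: What, why, and where to. arXiv:2612.44453, 2026.

\bibitem{qxw} C.~Qian, K.~Xue, and R.-J. Wang. Quality-diversity algorithms can provably be helpful for optimization. In \emph{IJCAI}, 2024. arXiv:2401.10539.

\bibitem{qytyz} C.~Qian, Y.~Yu, K.~Tang, X.~Yao, and Z.-H. Zhou. Maximizing submodular or monotone approximately submodular functions by multi-objective evolutionary algorithms. \emph{Artificial Intelligence}, 275, 2019.

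\bibitem{yyz} Y.~Yu, X.~Yao, and Z.-H. Zhou. On the approximation ability of evolutionary optimization with application to minimum set cover. \emph{Artificial Intelligence}, 180--181, 2012. arXiv:1011.4028.

\bibitem{zhang} Y.~Zhang et al. Evolution is still good: Theoretical analysis of evolutionary algorithms on general cover problems. arXiv:2210.00672, 2022.

\end{thebibliography}

\end{document}
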